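\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\xb}{\boldsymbol x}
\newcommand{\yb}{\boldsymbol y}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\title{\bf Multifidelity approximate Bayesian computation for analytic elliptic diffusions at polylogarithmic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approximate Bayesian computation (ABC) for a diffusion that can be simulated only through independent black-box Euler runs, with a freely chosen time step. The tolerance, the dimension and the number of observations are fixed. For uniformly elliptic diffusions with analytic coefficients and drift of linear growth, we prove that a model-free signed combination of runs, each with $O(\log^4(1/\delta))$ steps, reproduces the exact law to total variation error $\delta$. A single fidelity level generally needs order $1/\delta$ steps. Posterior expectations of bounded functions can therefore be estimated to error $\delta$ at cost $O(\delta^{-2}\log^4(1/\delta))$, for arbitrary measurable summaries. If the ABC likelihood is bounded below, a pre-filtering sampler returns an unweighted draw within $\delta$ of the ABC posterior at expected cost $O(\log^4(1/\delta))$. Both rates, including the exponent four, are minimax optimal among all adaptive algorithms that see only the summaries of independent Euler runs. With two prescribed fidelity levels, or any bounded number, the worst-case cost of a draw is polynomial in $1/\delta$.
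\end{abstract}

\section{Introduction}

Many models in the sciences can be simulated but have no tractable likelihood. Approximate Bayesian computation (ABC) handles them by keeping the parameters whose simulated data fall near the observations \citep{beaumont}. When the model is a stochastic differential equation, simulation is itself approximate. The time step sets the fidelity, and with the Euler scheme the cost of a run is inversely proportional to the discretization error.

Multifidelity methods use cheap runs to avoid expensive ones. Lazy ABC abandons unpromising runs \citep{prangle}. \citet{prescott} and \citet{warne} correct low-fidelity (LF) runs by occasional high-fidelity (HF) runs. Their gains depend on correlation between the levels, and their weights can be negative. \citet{cao} work with LF and HF runs that are \emph{independent} given the parameter, which needs no access to the simulator's random numbers. Their LF pre-filter keeps the weights nonnegative and saves about $40\%$ of the HF runs in experiments, at the price of some bias. They motivate it by the choice of time step, and they propose several fidelity levels as future work. This raises the question of how much independent runs can save when every time step is available.

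For forward simulation, the standard tool is coupling. Multilevel Monte Carlo \citep{giles} with the Euler scheme estimates the probability of a regular set to error $\delta$ at cost about $\delta^{-5/2}$. Adaptive refinement and path branching reduce this to $\delta^{-2}$ up to logarithms \citep{haji,gileshaji}. They need control of the Brownian path and conditions on the boundary of the set. Exact algorithms \citep{beskos} and recent samplers with polylogarithmic cost \citep{chen,gatmiry} evaluate the coefficients of specially structured diffusions. None of these methods can be run from independent black-box outputs.

Richardson extrapolation can. The expansions of \citet{talay} and \citet{bally} reduce the number of steps to $O(\delta^{-\eta})$ for each fixed $\eta>0$, but they do not control the constants as the order grows. \citet{pages} couples the runs to control the variance of high-order extrapolation. With coupling, and under a growth hypothesis on the coefficients of the expansion, \citet{lemaire} reach cost $\delta^{-2}\exp(C\sqrt{\log(1/\delta)})$ for discontinuous functions. \citet{oates} treat deterministic simulators under smoothness assumptions on the error. In quantum simulation, well-conditioned extrapolation of Trotter formulas needs only polylogarithmically many steps \citep{low,watson}, and we borrow from that work the idea of weights with small $\ell^1$ norm. There the generators are bounded. Here the generator is unbounded, the initial state may be a point, and the acceptance region is an arbitrary measurable set.

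In this paper, we answer the question for uniformly elliptic diffusions with analytic coefficients (Assumption~\ref{A1}). For drift of linear growth, the results are as follows.
\begin{enumerate}[(i)]
\item A fixed combination of at most $K+1$ Euler laws, with at most $64K^4$ steps per observation interval, is within $Ce^{-cK}$ of the exact law in total variation (Theorem~\ref{T1}). Nothing is assumed about the error expansion.
\item Bounded posterior expectations cost $O(\delta^{-2}\log^4(1/\delta))$. Under a suitability condition, which holds if the ABC likelihood is bounded below, an unweighted posterior draw costs $O(\log^4(1/\delta))$ (Theorem~\ref{T2}).
\item No algorithm that sees only the summaries of independent runs improves either rate in the worst case. With $L$ prescribed levels, a draw can cost $c\,\delta^{-c/L}$ (Theorem~\ref{T3}).
\end{enumerate}
Thus independent runs permit an exponential saving per draw, and the number of levels must grow in order to obtain it. The upper bounds extend to drifts of polynomial growth with a larger power of the logarithm.

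Section~\ref{sec:pre} gives the setting. Section~\ref{sec:up} presents the algorithm and its properties, Section~\ref{sec:low} the lower bounds, Section~\ref{sec:ex} some examples, and Section~\ref{sec:dis} a discussion. All proofs are in Appendices S.1--S.5.

\section{Preliminaries}\label{sec:pre}

\subsection{Approximate Bayesian computation}

Let $\pi$ be a prior on $\Theta$, let $P_\theta$ be the law of the data $\xb$, and let $\yb$ be observed. The discrepancy $\Delta(\xb,\yb)$ is a distance between summaries $S(\xb)$ and $S(\yb)$, where $S$ is any measurable map. A run with $\Delta(\xb,\yb)\le\eps$ is called a \emph{hit}. The ABC likelihood, acceptance rate and posterior are
\[
p_\eps(\theta)=P_\theta(\text{hit}),\qquad Z=\int p_\eps\,d\pi>0,\qquad \pi_\eps(d\theta)=Z^{-1}p_\eps(\theta)\,\pi(d\theta).
\]
Our target is $\pi_\eps$. For a complex measure $\mu$, we write $\|\mu\|_1$ for the total mass of $|\mu|$. The total variation distance between two laws is half this norm of their difference.

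\subsection{Diffusions and their Euler simulators}

The data are $\xb=(X_0,X_1,\dots,X_n)$, where
\[
dX_t=b_\theta(X_t)\,dt+\sigma_\theta(X_t)\,dW_t,\qquad X_t\in\R^q .
\]
Any equal spacing of the observations reduces to this case by rescaling time. All laws below depend on $\sigma_\theta$ only through $a_\theta=\sigma_\theta\sigma_\theta^\top$, so we take $\sigma_\theta=a_\theta^{1/2}$. The coefficients and the law of $X_0$ need only be measurable in $\theta$.

\begin{assumption}\label{A1}
There are $C_0\ge1$, $r\in(0,1]$ and $s\ge1$ such that, for every $\theta$:
\begin{enumerate}[(i)]
\item $a_\theta$ and $b_\theta$ extend holomorphically to the strip $\{z\in\mathbb C^q:|\operatorname{Im}z|<r\}$, on which $\|a_\theta(z)\|\le C_0$ and $|b_\theta(z)|\le C_0(1+|z|)^s$;
\item $a_\theta(x)\succeq I/C_0$ and $x\cdot b_\theta(x)\le C_0(1+|x|^2)$ for $x\in\R^q$;
\item $\E\exp(|X_0|^2/C_0)\le C_0$.
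\end{enumerate}
\end{assumption}

The simulator at \emph{level} $m\ge1$ has step $h=1/m$. It starts from $Y_0\sim X_0$ and iterates
\begin{equation}\label{euler}
Y_{j+1}=Y_j+h\,b_\theta(Y_j)+\sqrt h\,\sigma_\theta(Y_j)\,\xi_j,\qquad \xi_j\overset{\rm iid}\sim N(0,I).
\end{equation}
Let $P^{(m)}_\theta$ be the law of $\xb=(Y_0,Y_m,\dots,Y_{nm})$, and put $p^{(m)}_\eps(\theta)=P^{(m)}_\theta(\text{hit})$.

An algorithm repeatedly chooses a pair $(\theta,m)$, using its past results and its own randomness. It receives $S(\xb)$ for a fresh $\xb\sim P^{(m)}_\theta$ and pays $m$. Its \emph{cost} is the total paid. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $(q,n,C_0,r,s)$ and may change from line to line.

\section{Pre-filtering with extrapolation across fidelity levels}\label{sec:up}

We first combine the levels into an accurate signed simulator. We then remove the signs and bound the cost of inference.

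\subsection{A multifidelity simulator}

\begin{proposition}\label{P1}
For every integer $K\ge1$ there are real weights $w_m$, $8K^2\le m\le64K^4$, at most $K+1$ of them nonzero, such that $\|w\|_1=\sum_m|w_m|\le4/3$ and
\begin{equation}\label{exact}
\sum_m w_m\,Q(1/m)=Q(0)\quad\text{for every polynomial $Q$ of degree at most $K$.}
\end{equation}
\end{proposition}

The weights solve a linear program of size polynomial in $K$. They do not depend on the model, so they can be tabulated once.

\begin{theorem}\label{T1}
Under Assumption~\ref{A1}, for all $K\ge1$ and all $\theta$,
\begin{equation}\label{main}
\Big\|\sum_m w_mP^{(m)}_\theta-P_\theta\Big\|_1\le C\exp(-cK^{1/s}).
\end{equation}
\end{theorem}

The proof shows that, up to an error of this size, the Euler law is a holomorphic function of the step on a disc of radius of order $K^{-2}$.

\subsection{A pre-filtering sampler}

A \emph{signed run} at $\theta$ draws a level $m$ with probability $|w_m|/\|w\|_1$, simulates at that level, and carries the sign of $w_m$. Put
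\[
p_\pm(\theta)=\sum_{m:\,\pm w_m>0}|w_m|\,p^{(m)}_\eps(\theta),\qquad t(\theta)=\frac{p_-(\theta)}{p_+(\theta)+p_-(\theta)} .
\]
A signed run is a hit with probability $(p_++p_-)/\|w\|_1$, and a hit is negative with probability $t$. Since $(p_++p_-)(1-2t)=p_+-p_-$, we use one run as a pre-filter and then discard each survivor with probability $2t$.

The number $t$ is unknown, so this step uses a Bernoulli factory \citep{nacu}. \citet{huber} proves the following. Given $\lambda>1$ and $\eta\in(0,1)$, there is an algorithm that turns independent Bernoulli$(t)$ inputs into one Bernoulli$(\lambda t)$ output whenever $\lambda t\le1-\eta$, using at most $9.5\lambda/\eta$ inputs on average. We take $\lambda=2$ and $\eta=2/5$.

\begin{algorithm}[ht]
\caption{Pre-filtering with extrapolation}\label{alg}
\textbf{Input:} Prior $\pi$, Euler simulators, data $\yb$, tolerance $\eps$, order $K$.

\textbf{Output:} One unweighted draw $\theta$.
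\begin{algorithmic}[1]
\STATE Draw $\theta\sim\pi$.
\STATE Make one signed run at $\theta$. If it is not a hit, go to Step 1.
\STATE Generate $U\sim\text{Bernoulli}(2t(\theta))$ with the factory. To supply an input, make fresh signed runs at $\theta$ until one is a hit, and report whether its sign is negative.
\STATE If $U=0$, return $\theta$. Otherwise go to Step 1.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical properties}

The factory needs $t$ to stay away from $1/2$. It is enough that sufficiently fine levels give the likelihood to within $50\%$.

\begin{assumption}\label{A2}
There is $m_*$ such that $|p^{(m)}_\eps(\theta)-p_\eps(\theta)|\le p_\eps(\theta)/2$ for all $\theta$ and all $m\ge m_*$.
\end{assumption}

\begin{theorem}\label{T2}
Let Assumption~\ref{A1} hold, let $0<\delta\le1/2$, and put $\ell=\log(1/(\delta Z))$.
\begin{enumerate}[(i)]
\item Suppose that Assumption~\ref{A2} also holds. Let $K$ be the least integer for which $8K^2\ge m_*$ and the right side of \eqref{main} is at most $\delta Z/4$. Then the output of Algorithm~\ref{alg} is within $\delta$ of $\pi_\eps$ in total variation. The algorithm makes at most $90/Z$ runs on average, each at a level $m\le C(\ell^{4s}+m_*^2)$.
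\item Without Assumption~\ref{A2}, for all sufficiently small $\delta$ and every measurable $f:\Theta\to[0,1]$, the mean $\int f\,d\pi_\eps$ can be estimated with root mean squared error at most $\delta$ at cost at most $C\ell^{4s}/(\delta^2Z)$.
\end{enumerate}
\end{theorem}

Rejection ABC with an exact simulator makes $1/Z$ runs per draw. Algorithm~\ref{alg} matches this up to an absolute factor, and it uses only the hit indicators. The theorem and its proof are unchanged if a run is declared a hit with a probability given by any measurable function of $\xb$. It therefore also covers the exact posterior of a diffusion observed with noise of known bounded density \citep{wilkinson}.

\subsection{Assessment of simulator suitability}

\begin{proposition}\label{P2}
Under Assumption~\ref{A1}, $\sup_\theta\|P^{(m)}_\theta-P_\theta\|_1\to0$ as $m\to\infty$. In particular, Assumption~\ref{A2} holds whenever $\inf_\theta p_\eps(\theta)>0$.
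\end{proposition}

This applies, for example, when $\Theta$ is compact and $p_\eps$ is positive and continuous. The level $m_*$ does not depend on $\delta$, so it does not affect the rate.

\section{Lower bounds for adaptive multifidelity algorithms}\label{sec:low}

Fix $\eps\in(0,1/2]$, and let $\mathcal C$ be the following class of problems. The prior is uniform on $\Theta=\{0,1\}$. We have $q=3$, $n=1$, $a_\theta=I$ and $X_0=0$. The summary $S(\xb)$ is the third coordinate of $X_1$, and a hit means $|S(\xb)-1|\le\eps$. The drifts $b_0,b_1$ are unknown. They satisfy Assumption~\ref{A1} with $C_0=2$ and $r=s=1$, and Assumption~\ref{A2} with $m_*=1$.

\begin{theorem}\label{T3}
There are absolute constants $c,\delta_0>0$ with the following property. Let $\delta\le\delta_0$, and consider an algorithm whose output is within $\delta$ of $\pi_\eps$ in total variation for every problem in $\mathcal C$.
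\begin{enumerate}[(i)]
\item Its expected cost is at least $c\log^4(1/\delta)$ for some problem in $\mathcal C$.
\item If it uses only $L$ levels, prescribed in advance but allowed to depend on $\delta$, its expected cost is at least $c\,\delta^{-c/L}$ for some problem in $\mathcal C$.
\end{enumerate}
For algorithms that instead estimate $\pi_\eps(\{1\})$ with root mean squared error at most $\delta$ on $\mathcal C$, both bounds hold with an extra factor $\delta^{-2}$. For algorithms that see only the hit indicators, all four bounds hold with an extra factor $1/Z$.
\end{theorem}

By Theorems~\ref{T2} and~\ref{T3}, the minimax cost on $\mathcal C$, for fixed $\eps$ and $\delta\to0$, is
\[
\Theta\big(\log^4(1/\delta)\big)\ \text{per draw},\qquad \Theta\big(\delta^{-2}\log^4(1/\delta)\big)\ \text{per estimate}.
\]
Part (i) also shows that no algorithm samples exactly with bounded expected cost on $\mathcal C$. Part (ii) shows that polylogarithmic cost requires at least of order $\log(1/\delta)/\log\log(1/\delta)$ prescribed levels, while Algorithm~\ref{alg} uses $O(\log(1/\delta))$. The case $L=2$ covers every scheme built from one LF and one HF Euler simulator run independently, however it adapts its proposals and thresholds.

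The exponent four has an informal explanation. With analytic coefficients, only spatial frequencies up to order $\ell$ matter. The generator has order two, so the dependence on $h$ is regular on a scale $\ell^{-2}$. Accuracy $e^{-\ell}$ on that scale needs polynomials of degree about $\ell$. Such a polynomial can vary on a fraction $\ell^{-2}$ of an interval near its endpoint. The step must therefore come down to $\ell^{-4}$.

\section{Examples}\label{sec:ex}

\subsection{Ornstein--Uhlenbeck process}
In the Ornstein--Uhlenbeck example of \citet{cao}, the drift is affine and the initial law is Gaussian. The parameters range over a compact box on which the volatility is at least $0.1$. Assumption~\ref{A1} holds with $s=1$. The data have a nondegenerate Gaussian law that is continuous in $\theta$, and the acceptance region contains a neighbourhood of $\yb$. Hence $p_\eps$ is positive and continuous, and both parts of Theorem~\ref{T2} apply.

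\subsection{Oscillator networks and polynomial drifts}
Take constant, uniformly nondegenerate noise, with parameters and initial states in bounded sets. The Kuramoto drift $b_i(x)=\omega_i+(J/q)\sum_j\sin(x_j-x_i)$, with the frequencies treated as parameters, satisfies Assumption~\ref{A1} with $s=1$. The noiseless network studied by \citet{cao} is not covered. The Lorenz system satisfies the assumption with $s=2$, because the cubic terms in $x\cdot b(x)$ cancel. The double-well drift $x-x^3$ satisfies it with $s=3$.

\section{Discussion}\label{sec:dis}

For the diffusions considered here, an accurate ABC posterior does not require any run of comparable accuracy. A hierarchy of independent coarse runs is enough, and for drift of linear growth we have identified the worst-case order of its cost.

The results concern the discretization error. They do not remove the error due to the tolerance, and the factor $1/Z$ remains. We have not tracked the constants in $q$ and $n$, and we have not tested the method numerically. The lower bounds do not apply to algorithms that couple runs, inspect hidden coordinates or evaluate the coefficients. We do not know whether the exponent $4s$ is sharp for $s>1$, or whether similar results hold for hypoelliptic diffusions and for tau-leaping.

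\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\bigskip
\begin{center}{\large\bf APPENDICES}\end{center}

\section{Stability of the Euler step under complex shifts}

We drop $\theta$ from the notation. In Appendices S.1 and S.2, $a$ is as in Assumption~\ref{A1}, and the drift $b$ is holomorphic on the strip with $|b|\le B$ there, for some $B\ge1$. The constants do not depend on $B$. We write $\|\cdot\|$ for the norm of $L^2(\R^q)$ and for the associated operator norm.

The transition operator of one Euler step is
\begin{equation}\label{symbol}
Tf(x)=(2\pi)^{-q}\int e^{ix\cdot\xi+h\psi(x,\xi)}\hat f(\xi)\,d\xi,\qquad \psi(x,\xi)=i\,b(x)\cdot\xi-\tfrac12\,\xi\cdot a(x)\xi .
\end{equation}
For $v\in\R^q$, let $M_v$ be the Fourier multiplier $e^{v\cdot\xi}$. If $\hat f$ has compact support, then $M_vf(x)=f(x-iv)$. By Cauchy's estimates, we can fix $0<\kappa\le r/4$ such that $\re a(x-iv)\succeq I/(2C_0)$ for $|v|\le3\kappa$.

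\begin{lemma}\label{L1}
Let $hB^2\le1$, $|v|,|v'|\le2\kappa$ and $|v-v'|\le h$. For all $f\in L^2$,
\[
\|M_{v'}Tf\|\le(1+ChB^2)\,\|M_vf\| .
\]
\end{lemma}

\begin{proof}
First let $\hat f$ have compact support, and allow $|v|,|v'|\le3\kappa$. By \eqref{symbol}, $Tf$ is holomorphic on the strip and $(Tf)(\cdot-iv')=T'M_vf$. Here $T'$ is given by \eqref{symbol} with $a,b$ replaced by
\[
\alpha(x)=a(x-iv'),\qquad \beta(x)=b(x-iv')-i(v'-v)/h .
\]
The derivatives of order at most two are bounded by $C$ for $\alpha$ and by $CB$ for $\beta$. The kernel of $T'$ is dominated by a Gaussian convolution kernel, so $T'$ is bounded. We show that $\|T'\|^2\le1+ChB^2$.

For complex symmetric $\Sigma$ with $\re\Sigma\succ0$, let
\[
\mathcal G(\Sigma,z)=(2\pi)^{-q/2}(\det\Sigma)^{-1/2}\exp(-z\cdot\Sigma^{-1}z/2).
\]
By Plancherel's formula, $T'T'^*$ has the kernel
\[
k(x,x')=\mathcal G\Big(h\big(\alpha(x)+\overline{\alpha(x')}\big),\ x-x'+h\big(\beta(x)-\overline{\beta(x')}\big)\Big).
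\]
Fix $x$. For $u\in\R^q$ and real $|t|\le1/B$, put
\[
\Sigma_t=\alpha(x)+\overline{\alpha(x+tu)},\qquad z_t=u-t\big(\beta(x)-\overline{\beta(x+tu)}\big),\qquad g(t,u)=|\mathcal G(\Sigma_t,z_t)|,
\]
and $J(t)=\int g(t,u)\,du$. Substituting $x'=x+\sqrt h\,u$ gives $\int|k(x,x')|\,dx'=J(\sqrt h)$. The matrix $\Sigma_0=2\re\alpha(x)$ is real, so $J(0)=1$. Also $g(-t,-u)=g(t,u)$, so $J$ is even.

The matrix $\Sigma_t$ is bounded and $\re\Sigma_t\succeq I/C_0$. Hence $\Sigma_t^{-1}$ is bounded and $\re\Sigma_t^{-1}\succeq cI$. Since $|z_t-u|\le C$, we get $g\le Ce^{-c|u|^2}$. For $j=1,2$ we have $\|\partial_t^j\Sigma_t\|\le C|u|^j$ and $|\partial_t^jz_t|\le CB(1+|u|)^j$. Therefore
\[
|\partial_t\log g|\le CB(1+|u|)^3,\qquad |\partial_t^2\log g|\le CB^2(1+|u|)^4 .
\]
It follows that $|J''|\le CB^2$. As $J'(0)=0$, we obtain $J(\sqrt h)\le1+ChB^2$. Because $|k|$ is symmetric, Schur's test gives the claimed bound on $\|T'\|^2=\|T'T'^*\|$.

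Taking $v=v'$ shows that the slices $(Tf)(\cdot-iv')$, $|v'|<3\kappa$, are bounded in $L^2$. By the Paley--Wiener theorem they equal $M_{v'}Tf$. This proves the lemma when $\hat f$ has compact support. The general case follows by truncating $\hat f$ and applying Fatou's lemma on the Fourier side.
\end{proof}

\section{Holomorphic dependence on the time step}

We truncate in frequency and take the logarithm of one step. This follows the pattern of backward error analysis \citep{benettin}, which \citet{matthies} combined with Galerkin truncation for parabolic equations. \citet{debussche} give a weak version of fixed order for diffusions. Lemma~\ref{L1} is what lets us treat transition densities, with no smoothness of the initial law or the test function.

\begin{lemma}\label{L2}
Let $p_m(x,x')$ be the transition density of $m$ Euler steps of size $1/m$. There is a constant $c_1>0$ such that, for every $R\ge B$, there is a continuous function $\Phi(h;x,x')$, holomorphic in $|h|<c_1R^{-2}$, with
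\[
|\Phi(h;x,x')|\le CR^qe^{CB^2},\qquad |p_m(x,x')-\Phi(1/m;x,x')|\le Ce^{CB^2-cR}
\]
for all $x,x'\in\R^q$ and all integers $m>R^2/c_1$.
\end{lemma}

\begin{proof}
We shall take $c_1\le1/2$. For $k\in\mathbb Z^q$, let $\Pi_k$ project onto the frequencies in $k+[-\frac12,\frac12)^q$, and put $\Pi=\sum_{|k|\le R}\Pi_k$. The functions $\Pi_k\delta_x$ have norm $(2\pi)^{-q/2}$ and depend continuously on $x$. Hence a bounded operator $U$ has a continuous kernel bounded by $\sum_{k,l}\|\Pi_kU\Pi_l\|$ whenever this sum is finite.

\emph{Step 1: a power series.} Let $\Psi_j$ be the operator with symbol $\psi^j$, so that $T\Pi=\sum_{j\ge0}h^j\Psi_j\Pi/j!$. Let $\Lambda$ be the multiplier $(B^2+|\xi|^2)^{1/2}$, which is at most $CR$ on the range of $\Pi$.

The symbol $\psi^j$ is a sum of $(q^2+q)^j$ terms $u(x)\xi^\gamma$. Consider a term with $d$ drift factors. Then $|\gamma|=2j-d$, so $B^d|\xi^\gamma|\le\Lambda^{2j}$. Also $|u|\le C^jB^d$ on the strip, and so $|\nabla u|\le C^jB^d$ on $\R^q$. Since $\|\Lambda f\|^2=B^2\|f\|^2+\|\nabla f\|^2$, the product rule gives $\|\Lambda^{-1}u\Lambda\|=\|\Lambda\bar u\Lambda^{-1}\|\le C^jB^d$. For $j\ge1$ and $|v|\le\kappa$, it follows that
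\begin{equation}\label{series}
\|M_v\Psi_j\Pi f\|\le(CR^2)^j\|M_vf\|,\qquad \|\Lambda^{-1}\Pi\Psi_j\Pi\Lambda^{-1}\|\le C^jR^{2j-2}.
\end{equation}

\emph{Step 2: construction of $\Phi$.} Work on the range of $\Pi$, and write $\|U\|_*=\|\Lambda^{-1}U\Lambda^{-1}\|$. Then $\|U\|\le CR^2\|U\|_*$ and $\|UV\|_*\le CR^2\|U\|_*\|V\|_*$. For complex $h$, define
\[
H(h)=\sum_{j\ge1}\frac{h^{j-1}}{j!}\,\Pi\Psi_j\Pi,\qquad G(h)=\sum_{j\ge1}\frac{(-h)^{j-1}}{j}\,H(h)^j .
\]
By \eqref{series}, both series converge when $|h|R^2$ is small. In that case $e^{hG(h)}=I+hH(h)$ and $\|G(h)-\Pi\Psi_1\Pi\|_*\le C|h|R^2$.

The operator $\Psi_1$ is the generator of the diffusion. Integration by parts gives
\[
\re\langle\Psi_1f,f\rangle\le-\frac{\|\nabla f\|^2}{2C_0}+CB\|\nabla f\|\,\|f\|\le-c\|\Lambda f\|^2+CB^2\|f\|^2 .
\]
For $c_1$ small and $|h|<c_1R^{-2}$, the negative term absorbs the perturbation. Thus $\re\langle G(h)f,f\rangle\le CB^2\|f\|^2$, and $\|e^{G(h)}\|\le e^{CB^2}$. Put
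\[
\Phi(h;x,x')=\langle e^{G(h)}\Pi\delta_{x'},\Pi\delta_x\rangle .
\]
The first bound of the lemma follows from $\|\Pi\delta_x\|^2\le CR^q$.

From now on $h=1/m$ and $A=\Pi T\Pi$. On the range of $\Pi$ we have $A=I+hH(h)$. Hence $\Phi(h;\cdot,\cdot)$ is the kernel of $A^m$.

\emph{Step 3: decay in frequency.} Let $U$ be a product of $j\le m$ factors $T$ and any number of factors $\Pi$, and put $t=jh$. We claim that
\begin{equation}\label{block}
\|\Pi_kU\Pi_l\|\le Ce^{CB^2}\exp\big(-\kappa|k-l|-\kappa t(|k|+|l|)\big).
\end{equation}
Let $e,e',e''$ be unit vectors along $k-l$, $k$, $l$, chosen arbitrarily if the vector vanishes. Put $v=\kappa(e-te'')$ and $v'=\kappa(e+te')$. Since $|v'-v|\le jh$, we can apply Lemma~\ref{L1} along $j$ equal steps from $v$ to $v'$. The factors $\Pi$ do not increase any of the weighted norms. So $\|M_{v'}Uf\|\le e^{CB^2}\|M_vf\|$, and the left side of \eqref{block} is at most $Ce^{CB^2}e^{-v'\cdot k+v\cdot l}$. This proves the claim. In the same way, \eqref{series} with $v=\kappa e$ gives
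\begin{equation}\label{leak}
\|\Pi_k(T-I)\Pi\,\Pi_l\|\le ChR^2e^{-\kappa|k-l|}.
\end{equation}

\emph{Step 4: the truncation error.} Telescoping, and using $(I-\Pi)\Pi=0$, gives
\[
T^m-A^m=T^m(I-\Pi)+\sum_{j=0}^{m-1}T^{m-1-j}(I-\Pi)\,(T-I)\Pi\,A^j .
\]
By \eqref{block} with $t=1$, the block norms of the first term sum to at most $Ce^{CB^2-cR}$. For the $j$th summand, put $t_1=(m-1-j)h$ and $t_2=jh$, so that $t_1+t_2\ge1/2$. By \eqref{block} and \eqref{leak}, its block norms sum to at most
\[
ChR^2e^{CB^2}\sum_{|k'|>R}\ \sum_{k,l',l}e^{-\kappa E},\qquad E=|k-k'|+|k'-l'|+|l'-l|+t_1|k'|+t_2|l'| .
\]
Since $t_2|l'|\ge\frac12t_2|k'|-\frac12|k'-l'|$, we have
\[
E\ge|k-k'|+\tfrac12|k'-l'|+|l'-l|+\tfrac14|k'| .
\]
The sum is therefore at most $Ce^{-cR}$. Adding the $m=1/h$ summands shows that the kernel of $T^m-A^m$ is bounded by $Ce^{CB^2-cR}$. Both $p_m$ and $\Phi$ are continuous, so the bound holds at every point.
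\end{proof}

\section{Proofs of Proposition~\ref{P1}, Theorem~\ref{T1} and Proposition~\ref{P2}}

\begin{proof}[Proof of Proposition~\ref{P1}]
Put $m_0=8K^2$. Every point of $[0,1/m_0]$ is within $m_0^{-2}$ of a node $1/m$ with $m_0\le m\le m_0^2$. On this interval, Markov's polynomial inequality gives $\|Q'\|_\infty\le2K^2m_0\|Q\|_\infty$ when $\deg Q\le K$. Hence
\[
\|Q\|_\infty\le\max_m|Q(1/m)|+\tfrac14\|Q\|_\infty,
\]
and so $|Q(0)|\le\frac43\max_m|Q(1/m)|$. By the Hahn--Banach theorem, \eqref{exact} has a solution with $\|w\|_1\le4/3$. Minimizing $\|w\|_1$ under these $K+1$ constraints is a linear program. A basic optimal solution has at most $K+1$ nonzero entries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
The left side of \eqref{main} is at most $7/3$, so we may assume that $K$ is large.

\emph{Step 1: an analytic cutoff.} For large $\rho$, let $\zeta$ be the convolution of the indicator of $[-2\rho,2\rho]^q$ with the standard Gaussian density. It is entire, and
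\[
|\zeta(x+iv)|\le e^{|v|^2/2}\zeta(x),\qquad (1+|x|)^s\zeta(x)\le C\rho^s .
\]
For $|x|\le\rho$ we also have $0\le1-\zeta(x)\le2qe^{-\rho^2/2}$. Hence there is a constant $C_1\ge1$ such that $B=C_1\rho^s$ bounds $\tilde b=\zeta b$ on the strip and bounds $b$ on the ball $|x|\le\rho$.

\emph{Step 2: localization.} Let $m\ge B^2$, and put $V(x)=(1+|x|^2)^{1/2}$. Then $|\nabla V|\le1$, $\nabla^2V\preceq I$ and $\nabla V\cdot b\le C_0V$. If $|Y_j|\le\rho$, the scheme \eqref{euler} therefore satisfies
\[
V(Y_{j+1})\le(1+C_0h)V(Y_j)+\sqrt h\,\nabla V(Y_j)\cdot\sigma(Y_j)\xi_j+h^2B^2+C_0h|\xi_j|^2 .
\]
Let $N_j$ be the martingale with $N_0=0$ that sums the second terms. By the discrete Gronwall inequality, an exit from the ball within $nm$ steps implies
\[
\rho\le e^{C_0n}\Big(V(Y_0)+\max_{j\le nm}N_j+n+C_0h\sum_{j<nm}|\xi_j|^2\Big).
\]
The variable $V(Y_0)$ has a Gaussian tail by assumption. So does $\max_jN_j$, because the increments are conditionally Gaussian with total variance at most $C_0n$. Chernoff's bound gives $\Pr(h\sum_j|\xi_j|^2>u)\le e^{-mu/8}$ for $u\ge3qn$, and $m\ge\rho$. The exit probability is thus at most $Ce^{-c\rho^2}$.

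Consider the Euler chain whose drift is $b$ on the ball and $\tilde b$ outside it. It agrees with $Y$ until the exit. Its drift differs from $\tilde b$ by at most $2qBe^{-\rho^2/2}$. By the chain rule, its relative entropy with respect to the Euler chain with drift $\tilde b$ is at most $CB^2e^{-\rho^2}$. Let $\tilde P^{(m)}$ be the law of the latter chain at the observation times, and let $\mathcal E=\{\xb:\max_i|x_i|\le\rho\}$. Pinsker's inequality yields
\begin{equation}\label{loc}
\|P^{(m)}-\I_{\mathcal E}\tilde P^{(m)}\|_1\le Ce^{-c\rho^2}.
\end{equation}

\emph{Step 3: a holomorphic family of measures.} Take $R=\sqrt{c_1}\,K$ and $\rho=(\eta K)^{1/(2s)}$, where $\eta>0$ is a small constant. Then $B^2=C_1^2\eta K$. For large $K$ we have $R\ge B$ and $8K^2\ge B^2$. Apply Lemma~\ref{L2} to $(a,\tilde b)$. With $\nu$ the law of $X_0$, define for $|h|<K^{-2}$
\[
\mu(h)(d\xb)=\I_{\mathcal E}(\xb)\prod_{i=1}^n\Phi(h;x_{i-1},x_i)\ \nu(dx_0)\,dx_1\cdots dx_n .
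\]
The reference measure gives $\mathcal E$ mass at most $(2\rho)^{qn}$. Both $|\Phi|$ and $p_m$ are at most $\bar\Phi=CR^qe^{CB^2}$. Choose $\eta$ so small that
\begin{equation}\label{choice}
(2\rho)^{qn}\bar\Phi^n\le C2^K,\qquad (2\rho)^{qn}\,n\bar\Phi^{n-1}\,Ce^{CB^2-cR}\le Ce^{-c'K}
\end{equation}
for some constant $c'>0$. Replace the $n$ transition densities in $\tilde P^{(m)}$ by $\Phi$, one at a time. Together with \eqref{loc} and the second bound in \eqref{choice}, this gives
\begin{equation}\label{proxy}
\|P^{(m)}-\mu(1/m)\|_1\le Ce^{-cK^{1/s}}\qquad\text{for every }m\ge8K^2 .
\end{equation}

The coefficients are locally Lipschitz, and Assumption~\ref{A1}(ii) rules out explosion. So the Euler scheme converges in probability to the diffusion \citep{gyongy}, and $P^{(m)}\to P$ weakly. The norm $\|\cdot\|_1$ is weakly lower semicontinuous. Letting $m\to\infty$ in \eqref{proxy} therefore gives
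\begin{equation}\label{limit}
\|P-\mu(0)\|_1\le Ce^{-cK^{1/s}}.
\end{equation}

\emph{Step 4: extrapolation.} Let $\mu_K$ be the Taylor polynomial of $\mu$ of degree $K$ at zero. Apply Cauchy's estimates to the density of $\mu$ on the circle $|h|=1/(2K^2)$. By \eqref{choice},
\[
\|\mu(h)-\mu_K(h)\|_1\le C2^K4^{-K}\qquad\text{for }|h|\le1/(8K^2).
\]
By \eqref{exact}, $\sum_mw_m\mu_K(1/m)=\mu(0)$. Combining these facts with \eqref{proxy}, \eqref{limit} and $\|w\|_1\le4/3$ proves \eqref{main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P2}]
For large $K$ and $m\ge8K^2$, Cauchy's estimates and \eqref{choice}--\eqref{limit} give
\[
\|P^{(m)}_\theta-P_\theta\|_1\le C2^KK^2/m+Ce^{-cK^{1/s}},
\]
uniformly in $\theta$. Let $m\to\infty$ and then $K\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{T2}}

Put $\bar p=p_+-p_-$. In both parts, $K$ is chosen so that Theorem~\ref{T1} gives $|\bar p-p_\eps|\le\delta Z/4$.

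(i) Let $w_+$ and $w_-$ be the total masses of the positive and negative weights. Then $w_+-w_-=1$ and $w_++w_-\le4/3$, so $w_-/w_+\le1/7$. Assumption~\ref{A2} gives $p_-\le\frac37p_+$, and hence $2t\le3/5$. The factory is therefore valid, and it uses at most $47.5$ inputs on average.

Let $g=(p_++p_-)/\|w\|_1$. Given $\theta$, Step 3 is reached with probability $g$. Each input then takes a geometric number of runs with mean $1/g$, independently of its value. So a proposal uses at most $48.5$ runs on average.

A proposal is returned with probability $g(1-2t)=\bar p/\|w\|_1$. The output law is thus proportional to $\bar p\,d\pi$, and its total variation distance from $\pi_\eps$ is at most $Z^{-1}\int|\bar p-p_\eps|\,d\pi\le\delta$. The overall acceptance probability is at least $9Z/16$. By Wald's identity, the expected number of runs is at most $90/Z$. Finally, $64K^4\le C(\ell^{4s}+m_*^2)$.

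(ii) Take the least $K$ for which the right side of \eqref{main} is at most $\delta Z/4$. Draw $\theta_1,\dots,\theta_N$ from $\pi$ and make one signed run at each, at level $m_i$. Let $W_i=\|w\|_1\operatorname{sign}(w_{m_i})\,\I(\text{hit})$, so that $\E(W_i\mid\theta_i)=\bar p(\theta_i)$. For small $\delta$, Proposition~\ref{P2} gives $\int p_\eps^{(m)}d\pi\le2Z$ at every level used. Hence $\E W_i^2\le4Z$.

Return $\sum W_if(\theta_i)/\sum W_i$, clipped to $[0,1]$, or $0$ if the denominator vanishes. Since $\E W_i\ge3Z/4$, the event $N^{-1}\sum W_i<Z/2$ has probability at most $64/(NZ)$. Outside this event, the error is at most
\[
\frac2Z\,\Big|\frac1N\sum_iW_i\Big(f(\theta_i)-\int f\,d\pi_\eps\Big)\Big| .
\]
The average here has mean at most $\delta Z/4$ in absolute value and variance at most $4Z/N$. The mean squared error is therefore at most $\delta^2/4+80/(NZ)$. Take $N=\lceil107/(\delta^2Z)\rceil$. Each run costs at most $64K^4\le C\ell^{4s}$. \qed

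\section{Proof of Theorem~\ref{T3}}

All constants in this appendix are absolute. The idea is that a perturbation of the drift can shift the summary by an almost arbitrary rational function of the step. We choose a function that equals one at $h=0$ and is small at every affordable step.

\begin{lemma}\label{L3}
There are $c_0,c,\delta_0>0$ with the following property. Let $\delta\le\delta_0$, $\Gamma=\delta^{-c_0}$ and $1\le M\le\Gamma$, and let $\mathcal M$ be a set of levels. Suppose that a finite sum with real coefficients
\[
F(h)=A_0+\sum_{k\ge1}\frac{A_k+A_k'h}{1+\tau_k^4h^2},\qquad |A_0|+\sum_{k\ge1}(|A_k|+|A_k'|)\le\Gamma,\qquad 0<\tau_k\le\log\Gamma,
\]
satisfies $F(0)=1$ and $F(1/m)^2\le m/M$ for all $m\in\mathcal M$. Then every sampler as in Theorem~\ref{T3} that uses only levels in $\mathcal M$ has expected cost at least $cM$ for some problem in $\mathcal C$. For estimators the bound is $cM/\delta^2$. Both bounds gain a factor $1/Z$ if only the hit indicators are seen.
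\end{lemma}

\begin{proof}
We may assume that $\Gamma$ is large. Let $h$ range over $\{0,1,\frac12,\frac13,\dots\}$. Write $\mathcal S_h[u]=h\sum_{j=0}^{m-1}u(jh)$ for $h=1/m$, and $\mathcal S_0[u]=\int_0^1u(t)\,dt$.

\emph{Step 1: rational functions from Riemann sums.} Put
\[
\varphi(u)=\frac u{1-e^{-u}},\qquad \varrho(u)=\frac{u^2}{u^2+4\pi^2},\qquad \Xi(u)=\sum_{j\ge1}\varrho(u/j)\le\frac{u^2}{24},
\]
with $\varphi(0)=1$. Summing a geometric series gives
\[
e_\lambda(h):=\mathcal S_h[e^{-\lambda t}]=\varphi(\lambda h)/\varphi(\lambda).
\]
Here $e_0=1$ and $\varphi(\lambda)\le1+\lambda$ for $\lambda\ge0$. The partial fraction expansion of $\coth$, and inversion with the M\"obius function $\mu_{\rm M}$, give
\[
\Xi(u)=\tfrac12\big(\varphi(u)-1-u/2\big),\qquad \varrho(u)=\sum_{j\ge1}\mu_{\rm M}(j)\,\Xi(u/j).
\]
The inversion is justified by absolute convergence.

For $\lambda=2\pi\tau_k^2\le\Gamma$ we have $(1+\tau_k^4h^2)^{-1}=1-\varrho(\lambda h)$. Truncate the series for $\varrho(\lambda h)$ at $J=\lceil\Gamma^4\rceil$. The error is at most $\lambda^2/(24J)$. In the linear part of each remaining term, replace $h/2$ by $J^2(\varphi(h/J^2)-1)$, which differs from it by at most $1/(12J^2)$. This adds an error of at most $\lambda/(24J)$, and what remains is a combination of the functions $e_{\lambda'}$. Consequently $F$ is uniformly within $1/(2\Gamma)$ of a finite sum
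\[
\sum_i(\alpha_i+\alpha_i'h)\,e_{\lambda_i}(h),\qquad \sum_i(|\alpha_i|+|\alpha_i'|)\le\Gamma^{C_2},\qquad 0\le\lambda_i\le7\log^2\Gamma .
\]

\emph{Step 2: the perturbation.} Let $\omega=\Gamma^{-C_2-1}$ and $f_\lambda(x)=\cos(\sqrt{2\lambda}\,x)$. For a scalar Brownian motion, $\E f_\lambda(W_t)=e^{-\lambda t}$. Define
\[
g_1=-\sum_i\alpha_i'f_{\lambda_i},\qquad g_2=\sum_i(\alpha_i+\alpha_i')f_{\lambda_i}+\sum_i\alpha_i'\,\frac{f_{\lambda_i+\omega}-f_{\lambda_i}}{\omega}.
\]
Since $|(e^{-\omega t}-1)/\omega+t|\le\omega/2$ on $[0,1]$, the mean of $(1-t-h)g_1(W_t)+g_2(W_t)$ is within $1/(2\Gamma)$ of $\sum_i(\alpha_i+\alpha_i'h)e^{-\lambda_it}$. Hence the random variable
\[
D_h=\gamma\,\mathcal S_h\big[(1-t-h)g_1(W_t)+g_2(W_t)\big]\quad\text{satisfies}\quad|\E D_h-\gamma F(h)|\le\gamma/\Gamma .
\]
Here $\gamma=C_4\delta$, with $C_4$ chosen below. All frequencies are at most $4\log\Gamma$, so $|g_1|,|g_2|\le\Gamma^{C_3}$ on the strip $|\operatorname{Im}z|<1$. Take $c_0=1/(4C_3+2)$. For small $\delta$ we then have $\gamma\Gamma^{C_3}\le1/2$ and $\|D_h\|_\infty^2\le\gamma/\Gamma$.

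Consider the two drifts
\[
b^0(x)=(0,\,0,\,x_2),\qquad b^1(x)=\big(0,\ \gamma g_1(x_1),\ x_2+\gamma g_2(x_1)\big).
\]
Both satisfy Assumption~\ref{A1} with $C_0=2$ and $r=s=1$. Under $b^0$, the summary at step $h$ is $N_h=W^3_1+\mathcal S_h[W^2_t]$, where superscripts denote coordinates. This is a centred Gaussian variable with variance $v_h\in[1,4/3]$. Under $b^1$, summing the recursion \eqref{euler} shows that the summary is $N_h+D_h$. Here $D_h$ is built from $W^1$ and is independent of $N_h$. The same holds for the diffusion itself, with $h=0$.

Let $p^0_h$ and $p^1_h$ be the hit probabilities under the two drifts. Taylor expansion of the Gaussian density on $[1-\eps,1+\eps]$ gives
\begin{equation}\label{hit}
c\eps\le p^0_h,p^1_h\le\eps,\qquad p^1_h-p^0_h=d_h\,\E D_h+O(\eps\gamma/\Gamma),\qquad c\eps\le d_h\le\eps .
\end{equation}
On $[\frac12,\frac32]$, the ratio of the densities of $N_h$ and $N_0$ lies in $[0.75,1.16]$. So both drifts satisfy Assumption~\ref{A2} with $m_*=1$ when $\delta$ is small.

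\emph{Step 3: two problems.} In the first problem, both parameter values have drift $b^0$. In the second, $\theta=1$ has drift $b^1$ instead. Both problems belong to $\mathcal C$. By \eqref{hit} and $F(0)=1$, their values of $\pi_\eps(\{1\})$ differ by
\[
\frac{p^1_0-p^0_0}{2(p^1_0+p^0_0)}\ge c\gamma .
\]
Choose $C_4$ so that this difference exceeds $4\delta$.

Let $h=1/m$ with $m\in\mathcal M$, and let $D_h'$ be an independent copy of $D_h$. The relative entropy of $N_h+D_h$ with respect to $N_h$ is at most their $\chi^2$ divergence, which is
\[
\E\exp(D_hD_h'/v_h)-1\le(\E D_h)^2+\|D_h\|_\infty^4\le\gamma^2\big(2F(h)^2+3\Gamma^{-2}\big)\le5\gamma^2m/M .
\]
Runs at $\theta=0$ contribute nothing. We use the chain rule for adaptively chosen and stopped observations, followed by data processing \citep[see][Lemma 1]{kaufmann}. The relative entropy of the output under the second problem, with respect to the first, is then at most $5\gamma^2\,\E(\text{cost})/M$. The expectation is taken under the second problem.

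For a sampler, the two output laws are at total variation distance at least $2\delta$. Pinsker's inequality makes the relative entropy at least $8\delta^2$. For an estimator, Chebyshev's inequality makes the distance at least $1/2$, so the relative entropy is at least $1/2$. These give the bounds $cM$ and $cM/\delta^2$.

If only hits are seen, \eqref{hit} bounds the divergence per run by
\[
\frac{(p^1_h-p^0_h)^2}{p^0_h(1-p^0_h)}\le C\eps\gamma^2m/M .
\]
Since $Z\ge c\eps$, both bounds gain the factor $1/Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
We use twice the following bound, valid for $1\le k\le N$:
\begin{equation}\label{fact}
\prod_{1\le j\le N,\ j\ne k}|k-j|=(k-1)!\,(N-k)!\ge\frac{(N-1)!}{2^{N-1}}\ge\frac{N^{N-1}}{(2e)^N}.
\end{equation}

(i) We build $F$ from a Blaschke product, as is usual for extremal rational functions \citep{borwein}. For $1\le k\le N$, let $\tau_k^4=N^3(N+k)$, so that $N\le\tau_k\le2^{1/4}N$. Put
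\[
\Omega(z)=\prod_{k=1}^N\big(1+\sqrt2\,i\tau_kz-\tau_k^2z^2\big)^2,\qquad
F(h)=\frac{\Omega(\sqrt h)-\Omega(-\sqrt h)}{2\sqrt h\ \Omega'(0)}\ \prod_{k=1}^N\frac1{1+\tau_k^4h^2}.
\]
For real $z$ we have $\Omega(-z)=\overline{\Omega(z)}$ and $|\Omega(z)|=\prod_k(1+\tau_k^4z^4)$. Also $\Omega'(0)=2\sqrt2\,i\sum_k\tau_k$, which has modulus at least $2N^2$. The first factor of $F$ is therefore a real polynomial in $h$ of degree at most $2N-1$. Moreover
\[
F(0)=1,\qquad F(h)^2\le\frac1{N^4h}\quad\text{for all }h>0 .
\]

The function $F$ has a partial fraction expansion of the form in Lemma~\ref{L3}, with $A_0=0$. At a pole $h=\pm i\tau_k^{-2}$ we have $|\tau_j\sqrt h|\le2^{1/4}$ for all $j$, so the first factor of $F$ has modulus at most $25^N$. By \eqref{fact},
\[
\prod_{j\ne k}|1-\tau_j^4/\tau_k^4|=\prod_{j\ne k}\frac{|k-j|}{N+k}\ge(4e)^{-N}.
\]
Hence $|A_k\pm iA_k'\tau_k^{-2}|\le(100e)^N$, and the absolute values of the coefficients sum to at most $e^{CN}$. Take $N=\lfloor c\log\Gamma\rfloor$ with $c$ small. Lemma~\ref{L3} applies with all levels allowed and $M=N^4$, which is of order $\log^4(1/\delta)$.

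(ii) Put $M=\Gamma^{1/(2L)}/5$. If $M<1$, apply Lemma~\ref{L3} to $F\equiv1$ with $1$ in place of $M$. Otherwise, let $m_1,\dots,m_N$, with $0\le N\le L$, be the prescribed levels that do not exceed $M$. Take
\[
F(h)=\prod_{k=1}^N\frac{1-m_k^2h^2}{1+kh^2}.
\]
Then $F(0)=1$ and $F(1/m_k)=0$. For $m>M$ we have $F(1/m)^2\le1\le m/M$. Expand $F$ in partial fractions in $h^2$. By \eqref{fact}, each of the $N+1$ coefficients has modulus at most $(4eM^2)^N$. Their absolute values therefore sum to at most $(25M^2)^L=\Gamma$. Also $\tau_k=k^{1/4}\le L\le\log\Gamma$. Lemma~\ref{L3} gives the bound $cM$, which is of order $\delta^{-c_0/(2L)}$.

The statements for estimators and for hit indicators follow from the corresponding parts of Lemma~\ref{L3}.
\end{proof}

\end{document}
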